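# Minimum Circuit Prediction Can Be Uncertain Almost Everywhere on Simple Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Following Wyeth and Sturtivant [WS23], we study the predictor that continues a string according to the smallest NAND circuits computing its known bits from their indices. On a string with a $g$-gate circuit it makes at most $g$ errors, but this count omits the indices where the smallest circuits disagree. Wyeth and Sturtivant bounded the number of these uncertain indices by counting circuits, and asked for a better bound. We show how much better it can be. A string of length $n$ has at most $2^{g+1}+\lg^2 n$ uncertain indices. On the other hand, for every $\epsilon>0$ we construct strings with $g\le 2\lg n+O_\epsilon(1)$ and at least $(1-\epsilon)n$ uncertain indices. The Bayesian mixture that the predictor is meant to approximate makes only $O(\lg n\lg\lg n)$ mistakes on the same strings. For AND, OR and NOT gates, and for the full binary basis, a second construction shows that the term $2^{g+1}$ is optimal up to a constant factor.

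## 1 Introduction

Wyeth and Sturtivant's formulation of algorithmic information theory [WS23] replaces the programs in Solomonoff's mixture [Sol64] with Boolean circuits. They approximate the mixture by the minimum index complexity predictor (MIP), which consults only the smallest circuits that fit the data. An error of the MIP forces the minimum size to increase, so errors are rare. However, two smallest circuits may predict different bits. The MIP is then *uncertain*, which does not count as an error.

Their bound on uncertainty is much weaker than their bound on errors. For a string of length $n$ and complexity $g$, it is the number of strings of complexity at most $g$, which they estimate as $(g+\lg n)^{O(g)}$. This shows that the MIP is usually correct when the prior on circuit size does not depend on $n$. They suggest that a sharper count would extend the conclusion to *$\nu$-stable* priors, those concentrated on $o(n)$ gates. Improving the bound is the first problem in their list of future work.

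We show that such an argument works up to about $\lg n$ gates, and that no bound valid for every string can work beyond about $2\lg n$ gates. Section 4.1 proves the upper bound $2^{g+1}+\lg^2 n$. Section 4.2 contains the main result: explicit strings of complexity $2\lg n+O_\epsilon(1)$ on which the MIP makes $O_\epsilon(1)$ errors, yet is correct at no more than $\epsilon n$ indices. Section 4.3 shows that exponential uncertainty persists for other gates, where we match the upper bound within a constant factor. Section 4.4 compares ways of breaking ties. Notation is fixed in section 3 and collected in section 7.3.

The difficulty is that a tie must be exact. Changing one bit of a string with $O(\lg n)$ additional gates is easy, but the MIP ignores a circuit that has even one gate too many. For almost every index, we need a circuit of exactly minimum size whose first mistake is at that index.

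We close with some open problems. In particular, our strings may be very unlikely under a circuit prior, so we do not decide whether the MIP is usually correct under every $\nu$-stable prior.

## 2 Background

### 2.1 Learning from small circuits

A majority vote over the consistent hypotheses of a finite class makes a number of mistakes logarithmic in the size of the class [BF72, Lit88]. Access to single consistent hypotheses can be exponentially less useful. Kozachinskiy and Steifer [KS23] prove a lower bound of this kind, in which an adversary designs the class and chooses the examples. Here the class is all circuits, only the smallest consistent ones may be used, and the examples arrive in numerical order.

The closest construction for circuits that we know is due to Back de Luca and Fountoulakis [BF26]. They attach a trigger to a target circuit to obtain many circuits that differ from it on small sets of inputs. With bounded fan-in, $k$ additional gates force $2^{\Omega(k)}$ examples to certify the target, for $k$ up to the number of inputs. Our circuits also contain triggers, but we must build them out of gates that are already necessary.

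Replacing a variable by a conjunction while preserving optimality is related to the *simple extensions* studied by Ilango [Ila20] and by Carmosino, Dang and Jackman [CDJ25]. Lemma 1 below is a form of the classical bound for conjunction over NAND [Sop65]. The proof of Lemma 2 begins with the subfunction argument used by Schnorr [Sch74]. We prove both lemmas in the appendix.

### 2.2 Prediction by shortest programs

Hutter [Hut06, Theorem 6(vi)] studied the corresponding question for monotone complexity $Km$. Writing $\bar x_k=1-x_k$, he showed that

$$\sum_k 2^{Km(x_{<k})-Km(x_{<k}\bar x_k)}=O(Km(x)^3),$$

with a constant depending on the universal machine. A tie either contributes 1 to this sum or increases $Km$, so a fixed machine has only polynomially many ties. Hutter also makes the sum exponential in $Km(x)$, using a machine designed for the given complexity. Poland and Hutter [PH04] obtain exponential loss for minimum description length prediction from a specially chosen class of Bernoulli models.

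Index complexity leaves no machine or class to be designed. Our results show that it has exponentially many ties nonetheless, so Hutter's polynomial bound has no analogue for circuits. We know of no earlier improvement to the uncertainty bound of [WS23], and no earlier lower bound for it.

## 3 Definitions

Let $\mathbb B=\{0,1\}$ and $n=2^m$ with $m\ge2$. We view $x=x_0\cdots x_{n-1}\in\mathbb B^n$ as a function of the $m$ binary digits of an index. As in [WS23], a circuit has these digits as inputs and consists of two-input NAND gates. The two inputs of a gate may coincide, the output may be an input, and there are no constants. Size is the number of gates. A circuit of size $g$ depends on at most $g+1$ inputs.

A circuit *computes* a prefix $s$ if it outputs $s_i$ at each index $i<|s|$. The *index complexity* $I(s)$ is the least size of such a circuit, and

$$\operatorname{MIP}(s)=\operatorname{argmin}_{b\in\mathbb B} I(sb).$$

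At index $k$ of $x$, the MIP is *correct* if $\operatorname{MIP}(x_{<k})=\{x_k\}$, *in error* if this set is $\{1-x_k\}$, and *uncertain* if it is $\mathbb B$. We write $U(x)$ for the set of uncertain indices. Since $I(s)=\min_b I(sb)$, every error increases the complexity of the prefix. Hence there are at most $I(x)$ errors [WS23].

A *rival at $k$* is a circuit that computes $x_{<k}$ and outputs $1-x_k$ at $k$. Thus $k\in U(x)$ exactly when $I(x_{\le k})=I(x_{<k})$ and there is a rival at $k$ of that size.

The *circuit prior* $\mu$ is the distribution of the string obtained by drawing a size $g$ from a distribution $\nu$, and then a uniform circuit from the set $C_g$ of circuits of that size. We have $|C_g|\le(g+m)^{2g+1}$ [WS23].

Circuits are NAND circuits unless we say otherwise. We also consider three *alternative models*, in which constants are free and $I$ and the MIP are defined in the same way:

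- (a) two-input AND and OR gates and NOT gates, all counted;
- (b) the same gates, with NOT gates free;
- (c) all two-input gates, with NOT gates free.

We will use the following bound twice. It is proved in section 7.1.

**Lemma 1.** *Suppose that a NAND circuit outputs 1 at some index, and that there are $s$ input bits, each of which changes this output when flipped alone. Then the circuit has at least $2s-2$ gates.*

## 4 Uncertainty of Minimum Index Complexity Prediction

### 4.1 An Upper Bound

Clearing a bit of an index produces an earlier index. This prevents a smallest circuit from making use of an input that the string ignores.

To see this we need a simple form of gate elimination. Suppose that a circuit depends on an input $v$, and is not constant when $v=0$. Then its restriction to $v=0$ has a strictly smaller circuit. For NAND, some gate reads $v$ and becomes constant. Delete all gates that are now constant. A surviving gate that read a constant must have read 1, and we let it read its other input twice. In the alternative models, some two-input gate reads $v$ or its negation. It becomes a constant, a wire or, in model (c), a free negation.

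**Theorem 1.** *For NAND circuits and in each alternative model, every $x\in\mathbb B^n$ satisfies*

$$|U(x)|\le 2^{I(x)+1}+\lg^2 n.$$

Proof: Let $V$ be the set of inputs on which $x$ depends, so $|V|\le I(x)+1$. Let $k\in U(x)$, and suppose first that $x_{<k}$ is not constant. We claim that every 1 in the binary expansion of $k$ lies in $V$.

Suppose instead that $k$ has a 1 at an input $v\notin V$. For an index $i$, let $i'$ be $i$ with that bit cleared. Let $c$ be a rival at $k$ of size $I(x_{<k})$. Since $k'<k$, we have $c(k')=x_{k'}=x_k\ne c(k)$, so $c$ depends on $v$. For every $i<k$ we also have $c(i')=x_{i'}=x_i$. The restriction of $c$ to $v=0$ therefore computes $x_{<k}$, and in particular is not constant. It has a smaller circuit, which is a contradiction. So at most $2^{|V|}$ uncertain indices follow a nonconstant prefix.

Now suppose that $x_{<k}=b^k$. Some circuit of size $I(b^k)$ computes $b^k$ and outputs $1-b$ at $k$. Clearing any 1 of $k$ changes its output. For NAND, the constants 0 and 1 can be computed with three and two gates respectively. Negating the output when $b=1$, we get a circuit of at most three gates to which Lemma 1 applies. Hence $k$ has at most two 1s. In the alternative models $I(b^k)=0$, and $k$ has at most one 1. In either case there are at most $1+m+\binom m2\le m^2$ such indices. ∎

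For NAND the second term has the right order. On $1^n$, every $0<k<3n/4$ with at most two 1s is uncertain: the NAND of those bits ties with the NAND of the two leading inputs.

It follows that, with $\mu$-probability at least $\sum_{g\le N}\nu(g)$, the MIP is correct at all but

$$N+2^{N+1}+\lg^2 n$$

indices. Theorem 3 of [WS23], which says that the MIP is correct at all but a vanishing fraction of indices with probability tending to 1, therefore holds whenever $\nu_n$ concentrates on sizes at most $g_n$ with $\lg n-g_n\to\infty$.

### 4.2 A Lower Bound for NAND Circuits

A NAND circuit forms $\alpha\wedge\beta$ with two gates, the second of which reads the first twice. If we connect one of those two wires to another signal $s$, we obtain

$$M(\alpha,\beta;s)=\operatorname{NAND}(\operatorname{NAND}(\alpha,\beta),s)=(\alpha\wedge\beta)\vee\neg s$$

at the same cost. We call either version a *merge* of $\alpha$ and $\beta$, and call $s$ a *side input*. A long conjunction has room for many side inputs, and its merges can be arranged in any order. We will use this freedom to recognize a chosen index. First we need a string for which some smallest circuits provably contain long conjunctions.

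Fix $r\ge2$. Write an index as $(u,v,y)$, where $u$ consists of the $r$ leading bits, $v$ of the next $r$ bits, and $y$ of the rest. The indices with given $(u,v)$ form a *block*. Number the blocks $0,\dots,4^r-1$ in order.

The cube $\mathbb B^r$, ordered coordinatewise, can be partitioned into $\binom r{\lfloor r/2\rfloor}$ chains [BTK51]. Fix such a partition. Number the pairs consisting of a nonzero $u$ and a chain from 1 to $J$, so that $J=O(4^r/\sqrt r)$. For $u\neq0^r$, let $\gamma(u,v)$ be the number assigned to $u$ and the chain containing $v$.

Divide the bits of $y$ into nonempty *groups* $Y_0,\dots,Y_J$, with sizes $\tau=(\tau_0,\dots,\tau_J)$ and total size $|\tau|$. Let $A_j$ be the conjunction of the bits in $Y_j$. Our string is

$$
x^\tau(u,v,y)=
\begin{cases}
0 & \text{if } u=0^r,\ v\ne1^r,\\
A_0\wedge A_1\wedge\dots\wedge A_J & \text{if } u=0^r,\ v=1^r,\\
A_{\gamma(u,v)} & \text{if } u\ne0^r.
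\end{cases}
\tag{1}
$$

The middle case is block $e=2^r-1$. Let $N_a(\tau)$ be the index complexity of the prefix of $x^\tau$ that ends with block $a$. There is an integer $K=O(4^r/\sqrt r)$, independent of $\tau$, such that

$$2|\tau|\le N_a(\tau)\le 2|\tau|+K\qquad\text{for all }a\ge e. \tag{2}$$

For the lower bound, the first 1 of the string is at the last index of block $e$. This index has $|\tau|+r$ bits equal to 1, and clearing any of them gives an earlier index, so Lemma 1 applies. For the upper bound, the $A_j$ take fewer than $2|\tau|$ gates. The indicators of all values of $u$, all values of $v$ and all chains take $O(r2^r)$ gates. Combining these as in (1) takes $O(J)$ more.

We do not need to find $N_a(\tau)$, because we can control its increments exactly. Adding a bit to a group increases $N_a(\tau)$ by at most 2, since the new bit can be merged with an old one. Thus $N_a(\tau)-2|\tau|$ is nonincreasing in each $\tau_j$. For $a\ge e$ it is a nonnegative integer, so it attains a minimum $d_a$ and equals $d_a$ at all larger $\tau$. There are finitely many blocks, so there is a $t\ge3$, depending only on $r$, such that

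$$N_a(\tau)=2|\tau|+d_a\qquad\text{whenever }a\ge e\text{ and every }\tau_j\ge t. \tag{3}$$

Call a smallest circuit for the prefix through block $a$, with $\tau=(t,\dots,t)$, a *core* for $a$. Suppose that we reduce each larger group $Y_j$ to $t$ signals by $\tau_j-t$ merges, and feed these signals to the core. By (3), the resulting circuit has size exactly $N_a(\tau)$, whatever side inputs we use.

Longer prefixes are at least as complex, so $0\le d_e\le d_{e+1}\le\dots\le K$. Call a block $a=(u,v)$ *good* if $u\ne0^r$, $v\notin\{0^r,1^r\}$ and $d_a=d_{a-1}$. At most $K+3\cdot2^r$ blocks are not good, which is a fraction $O(1/\sqrt r)$ of all blocks. It remains to show that almost every index of a good block is uncertain.

**Theorem 2.** *For every $\epsilon>0$ there is a constant $K$ with the following property. For every sufficiently large power of two $n$, there is an $x\in\mathbb B^n$ with*

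$$I(x)\le2\lg n+K\qquad\text{and}\qquad |U(x)|\ge(1-\epsilon)n,$$

*on which the MIP makes at most $K+1$ errors.*

Proof: Choose $r$ so that at least a fraction $1-\epsilon/2$ of the blocks are good. Take $x=x^\tau$, where the $m-2r$ bits of $y$ are divided among the groups as evenly as possible. The bound on $I(x)$ follows from (2). Before the last index of block $e$ the string is zero and agrees with the leading input, so there are no errors. There is at most one error at that index, and by (2) there are at most $K$ afterwards.

Call an index *mixed* if it has at least one 1 and at least $2J+2t$ zeros in every group. Since $J$ and $t$ are fixed and the groups grow with $n$, for large $n$ a fraction at least $1-\epsilon/2$ of each block is mixed. Let $k$ be a mixed index in a good block $a=(u,v)$. Then

$$N_{a-1}(\tau)\le I(x_{<k})\le I(x_{\le k})\le N_a(\tau)=N_{a-1}(\tau).$$

It therefore suffices to construct a rival at $k$ from a core for $a$ and merges.

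*Two control inputs.* Let $\rho=\gamma(u,v)$. Among the $r$ inputs that make up $v$, choose one, $v_-$, that is 0 in block $a$. Choose another, $v_+$, that is 1 in block $a$ and 0 in every earlier block with $\gamma=\rho$. This is possible because those blocks have the form $(u,v')$, with $v'$ strictly below $v$ in the same chain. We take a 1 of $v$ that is missing from the largest such $v'$, or any 1 of $v$ if there is no such block.

*The signals.* For each $j$, let $\sigma_j$ be the conjunction of the inputs in $Y_j$ that are 1 at $k$. This is the first signal of group $j$. The other $t-1$ signals are formed from the set $Z_j$ of inputs in $Y_j$ that are 0 at $k$.

- For $j\notin\{0,\rho\}$, split $Z_j$ into $t-1$ nonempty sets and take their conjunctions.

- For $j=0$, choose $2J+4$ distinct inputs $h_0,h_0',\dots,h_{J+1},h_{J+1}'$ in $Z_0$. Put $s_i=\sigma_i$ for $0\le i\le J$, and $s_{J+1}=v_+$. Define
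$$Q_0=M(h_0,h_0';s_0),\qquad Q_i=M\big(M(h_i,h_i';v_-),\,Q_{i-1};\,s_i\big)\quad(1\le i\le J+1).$$
The second signal is $Q=Q_{J+1}$. Split the rest of $Z_0$ into $t-2$ nonempty sets and take their conjunctions.

- For $j=\rho$, split $Z_\rho$ into $t-1$ sets of size at least two. Form the conjunction $B$ of each set, but give its last merge the side input $Q$. The resulting signal is $B\vee\neg Q$.

The circuit is acyclic, since we can evaluate the $\sigma_j$, then $Q$, then the remaining signals, and then the core. Group $j$ uses $\tau_j-t$ merges, so the size is $N_a(\tau)$.

Let $A_j'$ be the conjunction of the $t$ signals of group $j$. On blocks $0,\dots,a$ the core is right for all values of its group inputs. On these blocks our circuit therefore outputs (1) with each $A_j$ replaced by $A_j'$. Moreover,

$$A_j'=A_j\quad(j\notin\{0,\rho\}),\qquad A_\rho'=A_\rho\vee(\sigma_\rho\wedge\neg Q). \tag{4}$$

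*Blocks up to $e$.* Before block $e$ the output is 0, as required. In block $e$ we have $v_-=v_+=1$, and we must show that $\bigwedge_j A_j'=\bigwedge_j A_j$. If some $\sigma_j=0$, both sides are 0. Otherwise all the side inputs used in forming $Q$ are 1. Then $Q$ is the conjunction of all the $h_i$ and $h_i'$, so $A_0'=A_0$. If $A_0=0$, both sides are again 0. If $A_0=1$, then $Q=1$, and (4) gives $A_j'=A_j$ for every $j$.

*Blocks strictly between $e$ and $a$.* If the block has $\gamma\ne\rho$, the output is right by (4), since $\gamma$ is never 0. If $\gamma=\rho$, then $v_+=0$. This forces $Q=1$, so $A_\rho'=A_\rho$.

*Block $a$.* Here $v_-=0$ and $v_+=1$. Every $M(h_i,h_i';v_-)$ equals 1, and so

$$Q=(h_0\wedge h_0')\vee\neg\sigma_0\vee\dots\vee\neg\sigma_J.$$

An index of this block that precedes $k$ has a 0 at some bit of $y$ where $k$ has a 1. At such an index some $\sigma_j=0$, so $Q=1$ and the output is $A_\rho$, as required. At $k$ itself every $\sigma_j=1$ and $h_0=0$. Hence $Q=0$, and the output is 1 by (4). But $x_k=A_\rho=0$, because $Z_\rho$ is nonempty.

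Our circuit is thus a rival at $k$. Every mixed index of a good block is uncertain, and $|U(x)|\ge(1-\epsilon/2)^2n\ge(1-\epsilon)n$. ∎

The string and the constant $K$ are explicit. The proof gives no bound on $t$, and so does not say how large $n$ must be.

### 4.3 A Matching Lower Bound for Other Gates

The preceding construction uses the spare wire in a NAND conjunction, which the alternative models lack. They still have a related freedom. A circuit that computes a long conjunction can make any one partial conjunction available at no cost. We will arrange for a necessary wire to read a partial conjunction, in such a way that the first half of the string does not reveal which one.

The exact count rests on one small function, which is treated in section 7.2.

**Lemma 2.** *In model (c), at least six gates are needed to compute*

$$F(w,a,o,p,q)=\begin{cases}o\vee(p\wedge q)&\text{if }w=0,\\ a\vee q&\text{if }w=1.\end{cases}$$

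**Theorem 3.** *For every $n=2^m$ with $m\ge6$, there is an $x\in\mathbb B^n$ such that, in each alternative model,*

$$I(x)\le\lg n+2\qquad\text{and}\qquad|U(x)|\ge n/32-1.$$

Proof: Name the bits of an index, from most to least significant, as $z$, then a set $Y$ of $m-5$ bits, and then $w,p,q,o$. For $S\subseteq Y$, let $W_S$ be the conjunction of $w$ and the bits in $S$, and put

$$H_S=\big((w\vee o)\wedge\neg(z\vee W_Y)\big)\vee\big((W_S\vee p)\wedge q\big).$$

Compute $W_Y$ by starting with $w$ and taking the bits of $S$ first. Then $W_S$ is free, and $H_S$ uses $|Y|+6=m+1$ AND and OR gates and one NOT gate. Let $x$ be the string computed by $H_Y$.

Write $a=\neg\bigwedge_{y\in Y}y$. When $z=0$, every $H_S$ equals $F(w,a,o,p,q)$. Indeed, it equals $o\vee(p\wedge q)$ if $w=0$, it equals 1 if $w=a=1$, and it equals $q$ if $w=1$ and $a=0$.

When $z=1$, we have $H_S=(W_S\vee p)\wedge q$. For $S\ne Y$, the first index where $H_S$ and $H_Y$ differ is therefore the index $k_S$ whose 1s are exactly $S\cup\{z,w,q\}$. So $H_S$ is a rival at $k_S$. There are $n/32-1$ of these indices, and it remains to show that no smaller circuit computes $x_{<k_S}$.

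This prefix includes the first half of $x$, together with the values $x_1=1$ and $x_{n/2+1}=0$. A circuit computing it depends on $z$ and is not monotone. Regard the circuit as one in model (c). Set $z=0$, and then set all but one of the bits of $Y$ to 1, one at a time. At each of these $|Y|$ steps the circuit depends on the input being fixed and on other inputs, so a two-input gate is eliminated. What remains computes $F$ with one input negated, and has at least six gates by Lemma 2.

The original circuit thus has at least $|Y|+6$ two-input gates. In model (a) it also has a NOT gate, since it is not monotone. Hence $H_S$ and $H_Y$ are both smallest circuits for $x_{<k_S}$ in all three models. ∎

These examples also apply to smaller complexities. Repeating a string adds leading inputs that it ignores. This does not change the complexity of a nonconstant prefix of the first copy, because the new inputs can be set to 0. The uncertain indices we have found therefore survive. Using Theorem 3 at length $2^{g-2}$, we obtain in each alternative model

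$$2^{g-7}-1\;\le\max_{x\in\mathbb B^n,\ I(x)\le g}|U(x)|\;\le\;2^{g+1}+\lg^2n\qquad(8\le g\le\lg n+2).$$

For NAND, Theorem 2 gives in the same way a lower bound of $\Omega(2^{g/2})$ for sufficiently large $g\le2\lg n$.

### 4.4 Breaking Ties

Wyeth and Sturtivant suggest resolving uncertainty with a coin flip. On the strings of Theorem 2, this makes at least $(1-\epsilon)n/2$ mistakes in expectation, almost as many as guessing every bit.

Following a single smallest circuit can be worse. Enumerate circuits by size, and within each size list our rivals first, in increasing order of $k$. When index $k$ is reached, the earlier rivals have been refuted, so the rival at $k$ is the first consistent circuit. This predictor makes at least $(1-\epsilon)n$ mistakes.

The circuit prior has no such difficulty. Take $\nu(g)=2^{-(g+1)}$, the choice intended in [WS23], and predict the more probable next bit. Each mistake at least halves the probability of the observed prefix. With $g=I(x)$, the number of mistakes is at most

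$$\lg\frac1{\mu(x)}\le g+1+\lg|C_g|=O\big((g+1)\lg(g+m)\big),$$

which is $O(\lg n\lg\lg n)$ on our strings.

The same halving argument [BF72, Lit88] repairs the MIP. Let the smallest consistent circuits vote. Each mistake removes at least half of the voters, and once none remain the minimum size increases. There are then at most $\sum_{j\le g}(1+\lg|C_j|)$ mistakes, which is $O(\lg^2 n\lg\lg n)$ on our strings.

## 5 Conclusion

We have located, within a factor of two, the index complexity at which the MIP can first fail. It is correct at almost every index of every string of complexity $\lg n-\omega(1)$. At complexity $2\lg n+O_\epsilon(1)$ it can be uncertain at all but an $\epsilon$ fraction of the indices. In the alternative models, uncertainty at a constant fraction of the indices first occurs at complexity $\lg n\pm O(1)$.

A small number of errors therefore says little about the accuracy of the MIP. Our strings cause only a constant number of errors and are easy for the circuit prior, yet minimum circuit size almost never distinguishes the true next bit from the false one. The number of circuits attaining the minimum does distinguish them.

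## 6 Future Work

The suggestion of [WS23] about $\nu$-stable priors remains open. Theorem 2 shows that a proof must use some property of typical circuits beyond their size.

For NAND circuits, the least complexity permitting a constant fraction of uncertain indices lies between $\lg n-O(1)$ and $2\lg n+O(1)$. We do not know the correct coefficient. In the alternative models, we do not know whether the uncertain fraction can approach 1 at complexity $O(\lg n)$.

All three theorems use the numerical order of the indices. It would be interesting to know how uncertain the MIP can be when the examples arrive in random order.

## 7 Appendix

### 7.1 Bound on Sensitive Inputs

Proof of Lemma 1: Evaluate the circuit at the given index and mark its output. Working backwards, let each marked gate of value 0 mark both of its inputs. Let each marked gate of value 1 mark one input of value 0. By induction, the values of the marked circuit inputs force the values of all marked vertices. All $s$ of the given inputs are therefore marked.

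Let $g_0$ and $g_1$ count the marked gates of value 0 and 1. Every marked vertex other than the output was marked by a gate, so

$$g_0+g_1+s-1\le2g_0+g_1.$$

Hence $g_0\ge s-1$. The output has value 1, so every marked gate of value 0 was marked by a gate of value 1, and each such gate marks only one vertex. Hence $g_1\ge g_0$, and there are at least $2s-2$ gates. ∎

### 7.2 Bound on the Size of $F$

Proof of Lemma 2: Writing conjunction as a product and negation as a bar, $F=wa\vee wq\vee\bar wo\vee pq$. Fixing any pair of variables yields at least three different subfunctions:

| Pair | Three assignments and their subfunctions | | |
|---|---|---|---|
| $w,a$ | $00:\ o\vee pq$ | $10:\ q$ | $11:\ 1$ |
| $w,o$ | $00:\ pq$ | $01:\ 1$ | $10:\ a\vee q$ |
| $w,p$ | $00:\ o$ | $01:\ o\vee q$ | $10:\ a\vee q$ |
| $w,q$ | $00:\ o$ | $01:\ o\vee p$ | $10:\ a$ |
| $a,o$ | $00:\ (w\vee p)q$ | $10:\ w\vee pq$ | $11:\ 1$ |
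| $a,p$ | $00:\ wq\vee\bar wo$ | $01:\ q\vee\bar wo$ | $10:\ w\vee o$ |
| $a,q$ | $00:\ \bar wo$ | $01:\ w\vee o\vee p$ | $10:\ w\vee o$ |
| $o,p$ | $00:\ w(a\vee q)$ | $01:\ wa\vee q$ | $10:\ \bar w\vee a\vee q$ |
| $o,q$ | $00:\ wa$ | $10:\ \bar w\vee a$ | $11:\ 1$ |
| $p,q$ | $00:\ wa\vee\bar wo$ | $01:\ w\vee o$ | $11:\ 1$ |

Suppose that a smallest circuit for $F$ has $g\le5$ gates. Absorb negations into the gates. By minimality, each gate reads two distinct nonconstant vertices and depends on both. The five variables and the $g-1$ gates other than the output are each read at least once. This accounts for all but $g-4\le1$ of the $2g$ wires.

The first gate reads two variables. If neither were read elsewhere, fixing them would yield at most two subfunctions. So one of them is read twice, and the circuit is a formula in which exactly one variable occurs twice and the others occur once.

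*The repeated variable is $w$.* Call $w$ a *switch* of a function if each of its two values removes the dependence on some other variable. A formula without repeated variables has no switch. To see this, simplify it so that it has no constants and each gate depends on both inputs. Then give $w$ a value for which the gate reading it still depends on its other input. The result depends on all the remaining variables.

However, $w$ is a switch of each of the restrictions

$$F|_{p=q=0}=wa\vee\bar wo,\qquad F|_{a=p=0}=wq\vee\bar wo,\qquad F|_{o=0}=wa\vee wq\vee pq.$$

Each of $a,o,p,q$ is fixed in one of these restrictions, so none of them can be the repeated variable.

*Two occurrences of $w$ are not enough.* Call the subformulas attached to the path from $q$ to the output *branches*. Fix $w$ to either value. The branches now have disjoint sets of variables, and $F$ still depends on $q$.

If a branch still depends on a variable, then so does $F$. Indeed, start from an assignment at which $F$ is sensitive to $q$. Change the variables of this branch to make it sensitive to the given variable. Then choose $q$ so that the gate where the branch joins the path is sensitive to the branch. The gates above it remain sensitive to the path.

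It follows that setting $w=0$ makes the branch containing $a$ independent of $a$. Likewise, setting $w=1$ makes the branches containing $o$ and $p$ independent of those variables. Each of these branches must therefore contain $w$. If $a$ shares a branch with $o$ or $p$, then $w$ is a switch of that branch and occurs in it twice.

Finally, $o$ and $p$ lie in different branches. Otherwise, with $w=a=0$, fixing $o$ and $p$ would yield at most two functions of $q$, whereas $o\vee pq$ yields $0$, $q$ and $1$. So either three different branches contain $w$, or one contains it twice and another contains it as well. In both cases $w$ occurs at least three times, a contradiction. ∎

### 7.3 Glossary of Terms

$A_j$ := the conjunction of the index bits in group $Y_j$.

Block := the indices with given leading bits $(u,v)$.

Core := a smallest circuit for a prefix of whole blocks when every group has $t$ bits.

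$d_a$ := the minimum of $N_a(\tau)-2|\tau|$ over all group sizes $\tau$.

$I(s)$ := the least size of a circuit computing the prefix $s$ from its indices.

Merge := two NAND gates computing $\alpha\wedge\beta$, or $M(\alpha,\beta;s)=(\alpha\wedge\beta)\vee\neg s$.

MIP := the predictor returning the next bits that minimize $I$.

$\mu,\nu$ := the circuit prior and its distribution on circuit sizes.

$N_a(\tau)$ := the index complexity of $x^\tau$ through block $a$.

Rival at $k$ := a circuit whose first disagreement with the string is at index $k$.

$U(x)$ := the set of indices of $x$ at which the MIP returns both bits.
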